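\documentclass[12pt,oneside,reqno]{amsart}

\usepackage{amssymb}
\usepackage{cite}

\def\rd{\,{\mathrm d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[It\^o integration in the analytic noise model]
{A short proof of the error bounds for It\^o integration in the analytic noise model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorems of Ka\l u\.za, Morkisz and Przyby\l owicz on approximating $\int_0^T X\rd W$ from noisy values of $X$ and $W$. The integrand is progressively measurable and $\varrho$-H\"older continuous in the $r$th mean, $r\geq 2$, and its supremum has a bounded moment of order $q>r$ (for H\"older noise, $q=r$ is allowed).

The part of the noise that is linear in the increment of $W$ can be moved into the integrand. This gives one two-term formula for the error of the Riemann-Maruyama quadrature, and one estimate that covers all three classes of noise. We do not apply the It\^o formula, and we integrate only with respect to $W$. The lower bound comes from one explicit function. For $C^{1,2}$ noise with polynomially bounded derivatives, and precisions $0\leq\delta_2\leq\delta_1\leq 1$ of $W$ and $X$, we recover the order $n^{-\varrho}+\delta_1$ of the minimal error of algorithms with $n$ nonadaptive evaluations.
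\newline\newline
\textbf{Key words:} It\^o integral, noisy information, analytic noise model, Riemann-Maruyama quadrature, minimal error
\newline\newline
\textbf{Mathematics Subject Classification:} 65C30, \ 68Q25.
\end{abstract}
\maketitle

\section{Introduction}

This note concerns the approximation of the It\^o integral
\begin{equation}
\mathcal{I}(X,W)=\int\limits_0^T X(t)\rd W(t),
\end{equation}
where $W$ is a scalar Wiener process and $X$ is H\"older continuous in the $r$th mean with exponent $\varrho$. An algorithm sees finitely many values of the corrupted processes
\begin{equation}\label{noise}
\tilde X(t)=X(t)+\delta_1\, p_X(t,X(t)),\qquad \tilde W(t)=W(t)+\delta_2\, p_W(t,W(t)),
\end{equation}
and does not know the functions $p_X$ and $p_W$.

For the complexity of It\^o integration with exact data see \cite{waswo,heindaun}, and for the general theory of exact and noisy information see \cite{TWW88,Pla96}. Stochastic differential equations (SDEs) with noisy coefficients were studied in \cite{MoPr17}. The \emph{analytic noise model} \eqref{noise} is due to Ka\l u\.za, Morkisz and Przyby\l owicz \cite{KMP}. Their Theorem 1 bounds the error of the Riemann-Maruyama quadrature for three classes of functions $p_W$. Their Theorem 2 states that, for the smoothest class and $\delta_2\in\{0,\delta_1\}$, this quadrature has the optimal order $n^{-\varrho}+\delta_1$ as $n\to+\infty$ and $\delta_1\to0+$.

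For the smoothest class, the proof in \cite{KMP} applies the It\^o formula to $p_W(t,W(t))$ and integrates with respect to this semimartingale. The error is split into four terms, two of which are split again. For the other two classes the semimartingale property may fail, so a second decomposition is used, with separate estimates for each class. The lower bound is quoted from \cite{MoPr17}. Later work on the Euler scheme \cite{BKMPS} and the Milstein scheme \cite{MPW} also treats smooth noise in $W$ by the It\^o formula.

We prove both theorems of \cite{KMP} in full. For the upper bound we write
\[
\Delta\tilde W_i=(1+\delta_2a_i)\Delta W_i+\delta_2R_i ,
\]
where $a_i$ is determined at the left end of the $i$th step. The factor $1+\delta_2a_i$ is then just one more perturbation of the integrand, and the remainders $R_i$ are summed by the triangle inequality. In this way the estimate for smooth noise becomes the estimate for H\"older noise, taken with exponent $1$ in time and $2$ in space. The Burkholder inequality is applied once, and no semimartingale calculus for the noise is needed. For the lower bound, one explicit integrand and its negative produce the terms $n^{-\varrho}$ and $\delta_1$ together.

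The ingredients are classical. A Taylor expansion over each step is how the usual proof of the It\^o formula begins \cite[Section 3.3]{KARSHR}; on a fixed mesh we need only the size of the second order term, and not its limit. Expansions of this form also define controlled paths \cite{Gub}. Treating a martingale part by the Burkholder inequality and the rest by the triangle inequality is familiar, for instance, from stochastic sewing \cite{Le}. The lower bound is an instance of the standard method of indistinguishable inputs \cite{TWW88,Pla96}, with deterministic integrands and constant perturbations as in \cite{MoPr17}. Our contribution is the single short argument that replaces the case analysis.

Section 2 fixes the model. The upper bounds (Theorem \ref{thm_upper}) are proved in Section 3. Section 4 contains the lower bound (Lemma \ref{lem_lower}) and the optimality result (Theorem \ref{thm_opt}). It ends with a supplement for arbitrary $\delta_1,\delta_2\in[0,1]$ (Proposition \ref{prop_all}), whose counterpart for SDEs is due to Morkisz, Przyby\l owicz and Wi\c{a}cek \cite{MPW}.

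\section{Preliminaries}

We keep the setting of \cite{KMP}. Fix $T>0$ and a complete probability space $(\Omega,\Sigma,\mathbb{P})$ with a filtration $\{\Sigma_t\}_{t\geq0}$ that satisfies the usual conditions. Let $W$ be a standard scalar Wiener process for this filtration, and put $\|Y\|_r=(\mathbb{E}|Y|^r)^{1/r}$.

Throughout, $\varrho\in(0,1]$, $2\leq r\leq q<+\infty$ and $L\geq0$. The class $F=F^{\varrho,r,q}_L$ consists of the progressively measurable processes $X$ with
\[
\Bigl\|\sup_{t\in[0,T]}|X(t)|\Bigr\|_q\leq L,\qquad \|X(t)-X(z)\|_r\leq L|t-z|^{\varrho},\quad t,z\in[0,T].
\]

For $s\geq0$ and $\alpha,\beta\in(0,1]$ we use four classes of functions $p:[0,T]\times\mathbb{R}\to\mathbb{R}$:
\begin{itemize}
\item $p\in\mathcal{K}^1$ if $p$ is Borel and $|p(t,y)|\leq1+|y|$;
\item $p\in\mathcal{K}^2_s$ if $\partial_tp$, $\partial_yp$, $\partial_y^2p$ are continuous and bounded in absolute value by $1+|y|^s$;
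\item $p\in\bar{\mathcal{K}}^2_s$ if the same holds for $\partial_tp$ and $\partial_yp$;
\item $p\in\mathcal{K}^3_{\alpha,\beta}$ if $|p(t,x)-p(z,y)|\leq|t-z|^{\alpha}+|x-y|^{\beta}$ for all $t,z,x,y$.
\end{itemize}
For $s=0$ the bound $1+|y|^s$ is read as $1$. Given $\delta_1,\delta_2\geq0$, let $V_X(\delta_1)$ be the set of processes $\tilde X$ in \eqref{noise} with $p_X\in\mathcal{K}^1$. Let $\mathcal{W}_s(\delta_2)$, $\bar{\mathcal{W}}_s(\delta_2)$, $\mathcal{W}_{\alpha,\beta}(\delta_2)$ be the sets of processes $\tilde W$ in \eqref{noise} with $p_W$ in $\mathcal{K}^2_s$, $\bar{\mathcal{K}}^2_s$, $\mathcal{K}^3_{\alpha,\beta}$, respectively. The letter $\mathcal{W}$ stands for any of these three.

The class $\Phi_n$ consists of the algorithms
\[
\mathcal{A}(\tilde X,\tilde W)=\varphi\bigl(\tilde X(t_0),\ldots,\tilde X(t_{i_1-1}),\tilde W(z_0),\ldots,\tilde W(z_{i_2-1})\bigr),
\]
where $\varphi$ is a real Borel function, $i_1,i_2\geq1$, $i_1+i_2\leq n$, and the nodes $t_j,z_j\in[0,T]$ are fixed in advance. The worst case error and the $n$th minimal error are
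\begin{align*}
e^{(r)}(\mathcal{A},F,\mathcal{W},\delta_1,\delta_2)&=\sup_{X\in F}\ \sup_{\tilde X\in V_X(\delta_1)}\ \sup_{\tilde W\in\mathcal{W}(\delta_2)}\|\mathcal{I}(X,W)-\mathcal{A}(\tilde X,\tilde W)\|_r,\\
e^{(r)}_n(F,\mathcal{W},\delta_1,\delta_2)&=\inf_{\mathcal{A}\in\Phi_n}e^{(r)}(\mathcal{A},F,\mathcal{W},\delta_1,\delta_2).
\end{align*}

We shall use the Burkholder inequality \cite[Theorem 3.3.28]{KARSHR}, followed by the Jensen inequality, in this form. There is a constant $B_r$ such that
\begin{equation}\label{burk}
\Bigl\|\int\limits_0^TH(t)\rd W(t)\Bigr\|_r\leq B_r\Bigl\|\Bigl(\int\limits_0^TH(t)^2\rd t\Bigr)^{1/2}\Bigr\|_r\leq B_r\sqrt{T}\sup_{t\in[0,T]}\|H(t)\|_r
\end{equation}
for every progressively measurable $H$ for which the right side is finite.

Constants $C$, which may change from line to line, and the constants in the $\Theta$ notation depend only on $\varrho,r,q,L,T$ and on the parameters $s$ or $\alpha,\beta$ of the noise class.

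\section{Error of the Riemann-Maruyama quadrature under noisy information}

Take any mesh $0=t_0<t_1<\ldots<t_n=T$. Write $\Delta t_i=t_{i+1}-t_i$, and $\Delta Y_i=Y(t_{i+1})-Y(t_i)$ for a process $Y$. The Riemann-Maruyama quadrature
\[
\mathcal{A}^{RM}_n(\tilde X,\tilde W)=\sum_{i=0}^{n-1}\tilde X(t_i)\,\Delta\tilde W_i
\]
belongs to $\Phi_{2n+1}$. The following result is Theorem 1 of \cite{KMP}.

\begin{theorem}\label{thm_upper}
Consider any of the three cases
\begin{itemize}
\item[(i)] $\mathcal{W}=\mathcal{W}_s$, $s\geq0$, $q>r$, and $S_n=1$;
\item[(ii)] $\mathcal{W}=\bar{\mathcal{W}}_s$, $s\geq0$, $q>r$, and $S_n=1+\sum_{i=0}^{n-1}(\Delta t_i)^{1/2}$;
\item[(iii)] $\mathcal{W}=\mathcal{W}_{\alpha,\beta}$, $\alpha,\beta\in(0,1]$, $q\geq r$, and $S_n=\sum_{i=0}^{n-1}\bigl((\Delta t_i)^{\alpha}+(\Delta t_i)^{\beta/2}\bigr)$.
\end{itemize}
There is a constant $C$ such that, for every mesh and all $\delta_1,\delta_2\geq0$, $X\in F$, $\tilde X\in V_X(\delta_1)$ and $\tilde W\in\mathcal{W}(\delta_2)$,
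\begin{equation}\label{upper}
\|\mathcal{I}(X,W)-\mathcal{A}^{RM}_n(\tilde X,\tilde W)\|_r\leq C\Bigl(\max_{0\leq i\leq n-1}(\Delta t_i)^{\varrho}+\delta_1+\delta_2(1+\delta_1)S_n\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Choose a function $a$, and the parameters that are not yet defined, as follows:
\[
\text{(i)}\ \ a=\partial_yp_W,\ \alpha=1,\ \beta=2;\qquad
\text{(ii)}\ \ a=0,\ \alpha=\beta=1;\qquad
\text{(iii)}\ \ a=0,\ s=0.
\]
Put $w(y)=(1+|y|)^s$, so that $w\equiv1$ if $s=0$. In each case $|a(t,y)|\leq2w(y)$ and
\begin{equation}\label{taylor}
|p_W(t+h,y+u)-p_W(t,y)-a(t,y)u|\leq2w(y)w(u)\bigl(h^{\alpha}+|u|^{\beta}\bigr)
\end{equation}
for $0\leq t<t+h\leq T$ and $y,u\in\mathbb{R}$. In case (iii) this follows from the definition of the class. In cases (i) and (ii), the derivatives named in the definition are bounded by $2w(y)w(u)$ when the space variable lies between $y$ and $y+u$. So it suffices to apply the mean value theorem to $p_W(t+h,y+u)-p_W(t,y+u)$, and the Taylor formula with Lagrange remainder of order $\beta$ to $p_W(t,y+u)-p_W(t,y)$.

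Let $a_i=a(t_i,W(t_i))$. By \eqref{taylor},
\begin{gather*}
\Delta\tilde W_i=(1+\delta_2a_i)\Delta W_i+\delta_2R_i,\\
|R_i|\leq2w(W(t_i))\,w(\Delta W_i)\bigl((\Delta t_i)^{\alpha}+|\Delta W_i|^{\beta}\bigr).
\end{gather*}
Set $H(0)=0$ and $H(t)=X(t)-(1+\delta_2a_i)\tilde X(t_i)$ for $t\in(t_i,t_{i+1}]$. Since $a_i$ and $\tilde X(t_i)$ are $\Sigma_{t_i}$-measurable, $H$ is progressively measurable and
\begin{equation}\label{identity}
\mathcal{I}(X,W)-\mathcal{A}^{RM}_n(\tilde X,\tilde W)=\int\limits_0^TH(t)\rd W(t)-\delta_2\sum_{i=0}^{n-1}\tilde X(t_i)R_i.
\end{equation}

In both terms, the noise in $W$ is controlled by $G_i=2w(W(t_i))|\tilde X(t_i)|$. From $p_X\in\mathcal{K}^1$ we get $\|\tilde X(t_i)-X(t_i)\|_q\leq(1+L)\delta_1$, and therefore
\[
\|G_i\|_r\leq C\|\tilde X(t_i)\|_q\leq C(1+\delta_1).
\]
The first inequality is trivial if $s=0$. If $s>0$, then $q>r$ and it is the H\"older inequality, because $\|w(W(t))\|_{qr/(q-r)}$ is bounded on $[0,T]$. Hence, for $t\in(t_i,t_{i+1}]$,
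\begin{align}
\|H(t)\|_r&\leq\|X(t)-X(t_i)\|_r+\|X(t_i)-\tilde X(t_i)\|_r+\delta_2\|G_i\|_r\notag\\
&\leq C\bigl((\Delta t_i)^{\varrho}+\delta_1+\delta_2(1+\delta_1)\bigr).\label{estH}
\end{align}
The increment $\Delta W_i$ is independent of $G_i$ and has the law of $\sqrt{\Delta t_i}\,\xi$, where $\xi$ is standard normal. As $\Delta t_i\leq T$, we obtain
\begin{align}
\|\tilde X(t_i)R_i\|_r&\leq\|G_i\|_r\,\bigl\|w(\sqrt{T}\xi)\bigl((\Delta t_i)^{\alpha}+(\Delta t_i)^{\beta/2}|\xi|^{\beta}\bigr)\bigr\|_r\notag\\
&\leq C(1+\delta_1)\bigl((\Delta t_i)^{\alpha}+(\Delta t_i)^{\beta/2}\bigr).\label{estR}
\end{align}

Apply \eqref{burk} and \eqref{estH} to the integral in \eqref{identity}, and the triangle inequality and \eqref{estR} to the sum. This gives \eqref{upper} with $1+\sigma$ in place of $S_n$, where
\[
\sigma=\sum_{i=0}^{n-1}\bigl((\Delta t_i)^{\alpha}+(\Delta t_i)^{\beta/2}\bigr).
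\]
Now $\sigma=2T$ in case (i), $1+\sigma=T+S_n$ in case (ii), and $\sigma=S_n\geq T^{\alpha}$ in case (iii). Thus $1+\sigma\leq CS_n$ in every case.
\end{proof}

Evaluating $S_n$ on the uniform mesh gives the worst case bounds.

\begin{corollary}\label{cor_upper}
Let $t_i=iT/n$ and $\delta_1,\delta_2\in[0,1]$. In cases {\rm(i)}, {\rm(ii)}, {\rm(iii)} of Theorem \ref{thm_upper},
\[
e^{(r)}(\mathcal{A}^{RM}_n,F,\mathcal{W},\delta_1,\delta_2)\leq C\bigl(n^{-\varrho}+\delta_1+\delta_2\,n^{\kappa}\bigr),
\]
with $\kappa=0$, $\kappa=1/2$ and $\kappa=1-\min\{\alpha,\beta/2\}$, respectively.
\end{corollary}

\begin{remark}
The proof uses the moment condition on $X$ only through $\sup_t\|X(t)\|_q\leq L$. It also allows $q=r$ in cases (i) and (ii) when $s=0$.
\end{remark}

\section{Lower bounds and optimality}

In this section $L>0$. This is implicit in \cite{KMP}, since for $L=0$ the minimal error is zero.

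\begin{lemma}\label{lem_lower}
Let $\delta_1\in[0,1]$, $\delta_2\geq0$ and $c=\min\{1,L/(1+T^{\varrho})\}$. For each of the three classes $\mathcal{W}$ and every $\mathcal{A}\in\Phi_n$,
\[
e^{(r)}(\mathcal{A},F,\mathcal{W},\delta_1,\delta_2)\geq c\sqrt{T/2}\,\Bigl(\Bigl(\frac{T}{4n}\Bigr)^{\varrho}+\delta_1\Bigr).
\]
\end{lemma}

\begin{proof}
Let $d(t)$ be the distance from $t$ to the set of nodes at which $\mathcal{A}$ evaluates $\tilde X$, and put
\[
f(t)=c\bigl(d(t)^{\varrho}+\delta_1\bigr).
\]
Then $0\leq f\leq L$ and $|f(t)-f(z)|\leq c|d(t)-d(z)|^{\varrho}\leq L|t-z|^{\varrho}$, so $\pm f\in F$. For $X=\pm f$ choose $p_X\equiv\mp c$ and $p_W\equiv0$. Then $\tilde W=W$, and $\tilde X=\pm c\,d^{\varrho}$ vanishes at the nodes. The algorithm therefore returns the same random variable $Y$ for both signs. By the triangle inequality and the It\^o isometry, its worst case error is at least
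\[
\max_{\pm}\|\pm\mathcal{I}(f,W)-Y\|_2\geq\|\mathcal{I}(f,W)\|_2=\Bigl(\int\limits_0^Tf(t)^2\rd t\Bigr)^{1/2}.
\]
The set where $d<T/(4n)$ is covered by at most $n$ intervals of length $T/(2n)$. So $d\geq T/(4n)$ on a subset of $[0,T]$ of measure at least $T/2$, and the claim follows.
\end{proof}

We arrive at the optimality result, Theorem 2 of \cite{KMP}.

\begin{theorem}\label{thm_opt}
Let $L>0$, $q>r$ and $s\geq0$. Uniformly in $n\geq3$ and $0\leq\delta_2\leq\delta_1\leq1$, and in particular for $\delta_2=0$ and for $\delta_2=\delta_1$,
\[
e^{(r)}_n(F^{\varrho,r,q}_L,\mathcal{W}_s,\delta_1,\delta_2)=\Theta(n^{-\varrho}+\delta_1).
\]
This order is attained by the Riemann-Maruyama quadrature on a uniform mesh.
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{lem_lower}. For $m=\lfloor(n-1)/2\rfloor$ we have $\mathcal{A}^{RM}_m\in\Phi_n$ and $m\geq n/4$, so Corollary \ref{cor_upper} gives the upper bound.
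\end{proof}

Both theorems are now proved. We add that the restriction $\delta_2\leq\delta_1$ can be removed. In \cite[Proposition 1]{KMP} a lower bound of order $\delta_2$ is shown for the Riemann-Maruyama quadrature only, by taking $p_W(t,y)=t$. For SDEs, a bound of this kind for general algorithms is proved in \cite{MPW} by a Cameron-Martin entropy computation and the Pinsker inequality. The proof below is a two-point argument of the same type. It uses the Cauchy-Schwarz inequality instead, as in the statistical bounds of \cite{ChRo,BrLo}.

\begin{proposition}\label{prop_all}
Let $L>0$, $q>r$ and $s\geq0$. Uniformly in $n\geq3$ and $\delta_1,\delta_2\in[0,1]$,
\[
e^{(r)}_n(F^{\varrho,r,q}_L,\mathcal{W}_s,\delta_1,\delta_2)=\Theta(n^{-\varrho}+\delta_1+\delta_2),
\]
and the Riemann-Maruyama quadrature on a uniform mesh attains this order.
\end{proposition}

\begin{proof}
By Lemma \ref{lem_lower} and Corollary \ref{cor_upper}, used as above, it remains to bound the worst case error $\varepsilon$ of any $\mathcal{A}\in\Phi_n$ from below by a multiple of $\delta_2$. Take $\tilde X=X\equiv L$, and put $g(v)=Lv(T)-\mathcal{A}(X,v)$ for $v\in C([0,T])$. Both $W$ and $\tilde W(t)=W(t)+\delta_2t$ belong to $\mathcal{W}_s(\delta_2)$, so
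\[
\|g(W)\|_2\leq\varepsilon,\qquad\|g(\tilde W)-LT\delta_2\|_2\leq\varepsilon.
\]
By the Cameron-Martin theorem \cite[Section 3.5]{KARSHR}, the law of $\tilde W$ on $C([0,T])$ has density $v\mapsto\exp(\delta_2v(T)-\delta_2^2T/2)$ with respect to the law of $W$. The $L^2$ norm of this density is $\exp(\delta_2^2T/2)\leq e^{T/2}$, so the Cauchy-Schwarz inequality gives $\mathbb{E}|g(\tilde W)|\leq e^{T/2}\varepsilon$. Hence
\[
LT\delta_2\leq\mathbb{E}|g(\tilde W)-LT\delta_2|+\mathbb{E}|g(\tilde W)|\leq(1+e^{T/2})\,\varepsilon.\qedhere
\]
\end{proof}

\section{Conclusions}

The three upper bounds of \cite{KMP} all follow from the identity \eqref{identity}, and the regularity of the noise enters only through the deterministic inequality \eqref{taylor}. Together with one explicit pair of integrands, this gives the optimality theorem for the class $\mathcal{W}_s$. We make no claim that the upper bounds for $\bar{\mathcal{W}}_s$ and $\mathcal{W}_{\alpha,\beta}$ are sharp.

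\begin{thebibliography}{99}

\bibitem{BKMPS}
M. Baranek, A. Ka\l u\.za, P. M. Morkisz, P. Przyby\l owicz, M. Sobieraj, On the randomized Euler algorithm under inexact information, arXiv:2307.04718, 2023.

\bibitem{BrLo}
L. D. Brown, M. G. Low, A constrained risk inequality with applications to nonparametric functional estimation, {\em Ann. Statist.} {\bf 24} (1996), 2524--2535.

\bibitem{ChRo}
D. G. Chapman, H. Robbins, Minimum variance estimation without regularity assumptions, {\em Ann. Math. Statist.} {\bf 22} (1951), 581--586.

\bibitem{heindaun}
T. Daun, S. Heinrich, Complexity of Banach space valued and parametric stochastic It\^o integration, {\em J. Complexity} {\bf 40} (2017), 100--122.

\bibitem{Gub}
M. Gubinelli, Controlling rough paths, {\em J. Funct. Anal.} {\bf 216} (2004), 86--140.

\bibitem{KMP}
A. Ka\l u\.za, P. M. Morkisz, P. Przyby\l owicz, Optimal approximation of stochastic integrals in analytic noise model, arXiv:1812.10708, 2018.

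\bibitem{KARSHR}
I. Karatzas, S. E. Shreve, {\em Brownian Motion and Stochastic Calculus}, 2nd edition, Springer, New York, 1991.

\bibitem{Le}
K. L\^e, A stochastic sewing lemma and applications, {\em Electron. J. Probab.} {\bf 25} (2020); arXiv:1810.10500.

\bibitem{MoPr17}
P. M. Morkisz, P. Przyby\l owicz, Optimal pointwise approximation of SDE's from inexact information, {\em J. Comput. Appl. Math.} {\bf 324} (2017), 85--100.

\bibitem{MPW}
P. M. Morkisz, P. Przyby\l owicz, M. Wi\c{a}cek, Error of randomized Milstein scheme for scalar SDEs with noisy information about coefficients and Wiener process, arXiv:2607.29578, 2026.

\bibitem{Pla96}
L. Plaskota, {\em Noisy Information and Computational Complexity}, Cambridge Univ. Press, Cambridge, 1996.

\bibitem{TWW88}
J. F. Traub, G. W. Wasilkowski, H. Wo\'zniakowski, {\em Information-Based Complexity}, Academic Press, New York, 1988.

\bibitem{waswo}
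G. W. Wasilkowski, H. Wo\'zniakowski, On the complexity of stochastic integration, {\em Math. Comp.} {\bf 70} (2001), 685--698.

\end{thebibliography}

\end{document}
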